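# Simple Recourse: Approximating Many Rows Together

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The equivalent convex program of a problem with simple recourse is separable, and it is usually approximated one row at a time. We show that this can waste a polynomial factor in the number of inequalities.

Let the $m$ demands have the same bounded distribution, up to location and scale. We seek one linear system, independent of the penalty costs, that represents the normalized expected surplus of every row to within $\varepsilon$. For certain nearly uniform distributions, depending on $\varepsilon$, a single row requires about $\varepsilon^{-1/4}$ inequalities. Yet for every $\delta>0$ and $m\le\varepsilon^{-1/2}$, the $m$ rows together require at most about $m^{1/2+\delta}\varepsilon^{-1/4}$. For larger $m$, $O(\varepsilon^{-\delta})$ inequalities per row suffice. For an arbitrary bounded distribution we obtain a smaller polynomial saving over the worst-case cost of separate rows. Here "about" ignores powers of $\log(1/\varepsilon)$.

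## TABLE OF CONTENTS

I. Introduction

II. The Approximating Linear Program

III. Consulting One Table from Many Rows

IV. The Distribution Function $F$

References

Appendices I and II

## I. INTRODUCTION

The problem with simple recourse, which Wets [1] calls the complete problem, is

$$
\begin{aligned}
\text{Minimize}\quad & cx+E\{q^+y^++q^-y^-\}\\
\text{subject to}\quad & Ax=b,\qquad Tx+y^+-y^-=\xi,\qquad x,y^+,y^-\ge0.
\end{aligned}
\tag{1}
$$

One chooses $x$ before observing the demand $\xi\in\mathbb R^m$, and then pays for shortage and surplus. We assume $\tilde q=q^++q^-\ge0$. Wets proved that (1) is equivalent to a separable convex program:

$$
\text{Minimize}\quad cx+\sum_{i=1}^m Q_i(\chi_i)
\quad\text{subject to}\quad Ax=b,\quad Tx=\chi,\quad x\ge0.
\tag{2}
$$

He then replaced each $Q_i$ by its own linear or quadratic block [1, II.C and III]. We ask how much smaller a linear program can be when its rows share inequalities.

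Throughout, the demands are *of the same type*. This means that $\xi_i=\alpha_i+(\beta_i-\alpha_i)\xi_i'$, where $\alpha_i<\beta_i$ and every $\xi_i'$ has the same distribution function $F$ on $[0,1]$. Independence is not required. After shifting and scaling each row, and scaling its costs accordingly,

$$
Q_i(\chi_i)=q_i^+(\bar\xi-\chi_i)+\tilde q_i\,G(\chi_i),
\qquad G(\chi)=\int_0^\chi F(t)\,dt,
\tag{3}
$$

where $\bar\xi$ is the mean of $F$. The expected surplus $G$ is linear on each side of $[0,1]$. Two nonnegative variables per row account for these sides, as in [1, (24)], so we restrict $\chi$ to $[0,1]^m$.

**(4) Definition:** An *$\varepsilon$-model for $m$ rows* is a system of linear equations and inequalities in $\chi,v\in\mathbb R^m$ and auxiliary variables, such that:

- every solution satisfies $\chi\in[0,1]^m$ and $v_i\ge G(\chi_i)-\varepsilon$ for all $i$;
- for every $\chi\in[0,1]^m$, some solution has $v_i=G(\chi_i)$ for all $i$.

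Its *size* is its number of inequalities. The least possible size is denoted $N_m(F,\varepsilon)$.

Substituting $v_i$ for $G(\chi_i)$ turns (2) into a linear program. Its optimal solutions are within $\varepsilon\sum_i\tilde q_i$ of optimal for (1). The same model serves for all first-stage data and all penalty costs. As in [1, (26)], these costs enter only the objective.

If each row has its own block, the least size is $mN_1(F,\varepsilon)$. We prove three bounds, stated here up to powers of $\log(1/\varepsilon)$.

1. For each small $\varepsilon$, some $F$ with $|G(\chi)-\chi^2/2|\le8\varepsilon$ has $N_1\gtrsim\varepsilon^{-1/4}$. See (6).
2. For every $F$ this close to uniform and every $\delta>0$, we have $N_m\lesssim m^{1/2+\delta}\varepsilon^{-1/4}$ when $m\le\varepsilon^{-1/2}$, and $N_m=O(m\varepsilon^{-\delta})$ otherwise. See (14).
3. For every $F$ on $[0,1]$, we have $N_m\lesssim m\,\varepsilon^{-1/4}\min(m,1/\varepsilon)^{-1/228}$. See (17).

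The first bound adapts a known counting argument. The other two are the main results.

Section II reduces the construction of models to identities between functions and reviews earlier work. Section III builds the part of the model that the rows share. Section IV applies it to the two classes of distributions. Logarithms are to base 2, and $0<\varepsilon\le1/4$.

## II. THE APPROXIMATING LINEAR PROGRAM

### A. Dictionaries

Let $X=[0,1]^m$. A *dictionary* is a finite set of nonnegative functions on $X$. They need not be continuous. We write $f\succeq g$ if $f-g$ is a linear combination of dictionary functions with nonnegative constant coefficients. Enlarging the dictionary preserves all such relations.

**(5) Proposition:** Let $\mathcal L$ be a finite set of affine functions with $\max_{\ell\in\mathcal L}\ell\ge G-\varepsilon/2$ on $[0,1]$. Suppose a dictionary $f_1,\dots,f_N$ gives

$$
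G(\chi_i)-\ell(\chi_i)+\varepsilon/2\succeq0\qquad(i\le m,\ \ell\in\mathcal L).
$$

Then $N_m(F,\varepsilon)\le N+2m$.

Take the equations of the affine hull of the points

$$
(\chi,v,z)=\bigl(\chi,\ (G(\chi_i))_{i\le m},\ (f_t(\chi))_{t\le N}\bigr),\qquad\chi\in X,
$$

and impose $z\ge0$ and $0\le\chi\le1$. All the displayed points are solutions. At these points, $v_i-\ell(\chi_i)+\varepsilon/2$ equals a fixed nonnegative combination of the $z_t$. That identity extends to the affine hull. Hence every solution has $v_i\ge G(\chi_i)-\varepsilon$. ∎

This is the factorization principle of Yannakakis [2], in its form for nested pairs [3].

### B. The Cost of One Row

**(6) Proposition:** There is $c_0>0$ such that, for every sufficiently small $\varepsilon$, some $F$ has a piecewise constant density between $1/2$ and $3/2$, satisfies $|G(\chi)-\chi^2/2|\le8\varepsilon$ on $[0,1]$, and has

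$$
N_1(F,\varepsilon)\ge c_0\,\varepsilon^{-1/4}\bigl(\log(1/\varepsilon)\bigr)^{-1/2}.
$$

The proof is in Appendix I. It follows the rounding argument of Rothvoß [4], applied to polygons by Fiorini, Rothvoß and Tiwary [5].

We also have $N_m\ge m$. Indeed, a model of size $N$ has at most $2^N$ nonempty faces, and it projects onto a cube with $2^m$ vertices.

### C. Earlier Approaches

**1. One row.** A broken line fit uses $O(\varepsilon^{-1/2})$ pieces. Auxiliary variables reduce this cost. The folding construction of Ben-Tal and Nemirovski [6] gives logarithmic size for a conic. Shitov [7] represents every $n$-gon with $O(n^{2/3})$ inequalities. Kwan, Sauermann and Zhao [8] obtain $O(\sqrt n)$ for polygons inscribed in a circle. We use folding in IV.A, and the block method of [7, 8] in Appendix II.

**2. Cartesian products.** The least size of an exact formulation is additive over a product of two polytopes when one is a pyramid [9]. General additivity was disproved in 2026 by Shitov and, independently, by Liu; see [10]. Liu obtains an unbounded additive saving for squares, and a fixed fractional saving for two different factors.

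An $\varepsilon$-model projects to a set lying between two Cartesian powers of planar convex sets. Our polynomial savings concern this approximate version of the question. We know of no earlier such saving for it. They do not imply a saving for exact products.

**3. Mass production.** Uhlig [11] discovered that many copies of a hard Boolean function can share a circuit. Distributing copies of a table along an expander is an idea from shared-memory simulation [12] and batch codes [13]. Converting local computations into nonnegative factorizations is close to work of Hrubeš [14].

A circuit construction does not directly give (5). Its routing depends on all the inputs, whereas the certificate for one tangent in one row must use fixed coefficients, whatever the other rows do. Our certificate averages over a fixed collection of routes. For every input, almost all the routes of every row are available.

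## III. CONSULTING ONE TABLE FROM MANY ROWS

Let $V\subseteq\{0,1\}^w$, and let $g:V\to[0,1]$ be a *table*. For $U:X\to V$ and $y\in V$, put

$$
\Phi_\kappa(U,y)=g(U)-g(y)+\kappa\,\Delta(U,y),
\tag{7}
$$

where $\Delta$ is Hamming distance. We call $U$ *$\kappa$-certified on $V$* if $\Phi_\kappa(U,y)\succeq0$ for all $y\in V$.

The *literals* of $U$ are the $2w$ functions $\mathbf1[U_j=0]$ and $\mathbf1[U_j=1]$. Both $\Delta(U,y)$ and $w-\Delta(U,y)$ are sums of literals. We include the literals of every certified function in the dictionary, so that $\kappa$ may always be increased.

### A. One Consultation

**(8) Proposition:** If $V$ is an affine subspace over $\mathbb F_2$, then $3\sqrt{|V|}+2w$ functions suffice to make any given $U:X\to V$ 1-certified.

Choose $\dim V$ coordinates that parametrize $V$, and split them as evenly as possible. Write $U=(U',U'')$ and $y=(y',y'')$ in these coordinates. Then $\Phi_1(U,y)$ is the sum of

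$$
g(U)-g(U',y'')+\Delta(U'',y''),\qquad
g(U',y'')-g(y)+\Delta(U',y'),
$$

and literals of the remaining coordinates. Both displayed functions are nonnegative. Put the first in the dictionary, once for each $y''$. The second is a nonnegative combination of the indicators $\mathbf1[U'=a]$, which we also include. ∎

A square-root construction of this kind appears in [15].

### B. A Switch

Suppose $U,\widetilde U:X\to V$ agree wherever a function $M:X\to\{0,1\}$ vanishes. Then

$$
\begin{aligned}
&\Phi_\kappa(U,y)-\Phi_\kappa(\widetilde U,y)+(1+\kappa w)M\\
&\qquad=M\bigl(1+g(U)-g(\widetilde U)\bigr)+\kappa M\Delta(U,y)+\kappa M\bigl(w-\Delta(\widetilde U,y)\bigr).
\end{aligned}
$$

Include the first term on the right, and the products of $M$ with the literals of $U$ and $\widetilde U$. These $4w+1$ functions give, for every $y\in V$,

$$
\Phi_\kappa(U,y)\succeq\Phi_\kappa(\widetilde U,y)-(1+\kappa w)M.
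\tag{9}
$$

**(10) Proposition:** Let $D$ be a set of $\log R$ coordinates, and let $V^\sigma=\{y\in V:y_D=\sigma\}$. For each nonempty $V^\sigma$, suppose that $U^\sigma:X\to V^\sigma$ is $\kappa$-certified on $V^\sigma$, where $\kappa\ge1$. Let $U$ be any function that agrees, at each point of $X$, with one of the $U^\sigma$. Then $O(Rw)$ further functions make $U$ $\kappa(w+2)$-certified on $V$.

Fix $\sigma$ and put $M=\mathbf1[U_D\ne\sigma]$. Where $M=0$, we have $U=U^\sigma$. For $y\in V^\sigma$, (9) therefore gives

$$
\Phi_\kappa(U,y)\succeq-(1+\kappa w)M.
$$

Including the nonnegative function $\Delta(U_D,\sigma)-M$ gives $\Delta(U,y)\succeq M$. Finally, $\kappa+1+\kappa w\le\kappa(w+2)$. ∎

The rule by which $U$ selects among the $U^\sigma$ is arbitrary. In particular, it may depend on all the rows.

### C. The Network

We use the following theorem of Guruswami, Umans and Vadhan [16, Theorem 3.3].

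**(11) Proposition:** Let $\mathbb F$ be a field with $R$ elements, let $p$ be an irreducible polynomial of degree $k$ over $\mathbb F$, and let $h\ge2$ and $t\ge1$ be integers. For a polynomial $f$ of degree less than $k$, put $f_j=f^{h^j}\bmod p$. Join $f$ to the $R$ points

$$
(e,f_0(e),\dots,f_{t-1}(e)),\qquad e\in\mathbb F.
$$

Then every set $S$ of at most $h^t$ polynomials has at least $\bigl(R-(k-1)(h-1)t\bigr)|S|$ neighbours.

When $R$ and $h$ are powers of 2, the maps $f\mapsto f_j(e)$ are $\mathbb F_2$-linear, as observed by Cheraghchi [17].

**(12) Proposition:** For each integer $d\ge1$ there is a constant $C$ with the following property. Let $k\ge2$, let $g:\{0,1\}^k\to[0,1]$, and let $a_1,\dots,a_m:X\to\{0,1\}^k$. Let

$$
0<\eta\le1,\qquad L\ge k+\log(2m/\eta),\qquad\kappa=L^C.
$$

Then a dictionary of size at most

$$
L^C\left(\eta^{-d-1}m^{1+2/d}+\eta^{-1-d/2}m^{1/2+1/d}\,2^{k/2}\right)
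$$

gives, for all $i\le m$ and $y\in\{0,1\}^k$,

$$
g(a_i)-g(y)+\kappa\Delta(a_i,y)+\eta\succeq0.
$$

*Parameters.* Let $h$ be the least power of 2 that is at least $\max(2,m^{1/d})$. Let $R$ be the least power of 2 that is at least $C_0L^{d+2}h/\eta$, and put $w=k+d\log R$. Since $w=O_d(L+\log C_0)$, we can fix $C_0$, depending only on $d$, so that

$$
(w+2)^{d+1}d^2kh\le\eta R.
\tag{13}
$$

Identify an *address* $a\in\{0,1\}^k$ with the polynomial $f$ having these coefficients. For $e\in\mathbb F$, its *record* is

$$
a^e=(a,f_0(e),\dots,f_{d-1}(e))\in\{0,1\}^w.
$$

The map $a\mapsto a^e$ is injective and $\mathbb F_2$-linear. Set $g(a^e)=g(a)$.

*Nodes.* For $t=0,\dots,d$, partition the rows into at most $h^{d-t}$ groups of at most $h^t$ rows each. Choose the partitions to be nested.

A node of level $t$ is a triple $(\Gamma,e,\pi)$, where $\Gamma$ is a group of level $t$, $e\in\mathbb F$, and $\pi\in\mathbb F^t$. Its *class* consists of all records $a^e$ with $(f_0(e),\dots,f_{t-1}(e))=\pi$. Discard the nodes whose class is empty. Every remaining class is an affine subspace.

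*Owners.* Fix a point of $X$. The rows of a group of level $t\ge1$ have at most $h^t$ distinct addresses. By (11) and Hall's theorem, we can assign to each such address $R-khd$ of its $R$ nodes in that group, with no node assigned twice. The address *owns* the nodes assigned to it. At level 0, the address $a_i$ owns all the nodes of the group $\{i\}$.

*Contents.* A node of level $d$ contains the record of its owner. If it has no owner, it contains any member of its class.

A node $(\Gamma,e,\pi)$ of level $t<d$ copies the content of $(\Gamma^+,e,(\pi,\sigma))$, where $\Gamma^+$ is the group of level $t+1$ containing $\Gamma$. If the node has an owner $f$, take $\sigma=f_t(e)$. Otherwise take any $\sigma$ for which that node exists.

Making these choices at every point of $X$ turns each content into a function from $X$ to the class of its node. Apply (8) at level $d$ and (10) at the other levels. The content $U_{i,e}$ of the level-0 node for row $i$ and $e\in\mathbb F$ is then $\kappa_1$-certified on the set of all records $y^e$, where $\kappa_1=(w+2)^d$.

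*Averaging.* If $a_i$ owns its node for $e$ at every level, then $U_{i,e}=a_i^e$. Put $M_{i,e}=\mathbf1[U_{i,e}\ne a_i^e]$. Each of the $d$ positive levels excludes at most $khd$ values of $e$. Thus, everywhere on $X$ and for every $i$,

$$
\sum_eM_{i,e}\le d^2kh.
$$

By (9),

$$
g(a_i)-g(y)+\kappa_1\Delta(a_i^e,y^e)+(w+2)^{d+1}M_{i,e}\succeq0.
$$

Each coordinate of a record is a parity of address bits. For Boolean functions $s,s'$ and constant bits $\sigma,\sigma'$,

$$
\mathbf1[s\ne\sigma]+\mathbf1[s'\ne\sigma']-\mathbf1[s\oplus s'\ne\sigma\oplus\sigma']
=2\cdot\mathbf1[s\ne\sigma]\,\mathbf1[s'\ne\sigma'].
$$

Four dictionary functions cover all choices of $\sigma,\sigma'$. Apply this identity along each parity. Then $O(wk)$ functions for each $(i,e)$ give $w\Delta(a_i,y)\succeq\Delta(a_i^e,y^e)$ for all $y$.

Now average over $e$, and include the function

$$
\eta-\frac{(w+2)^{d+1}}R\sum_eM_{i,e},
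$$

which is nonnegative by (13). This proves the required relation, since $w\kappa_1\le L^C$ for large $C$.

*Size.* Each level below $d$ has at most $hR^d$ nodes, so the switches cost $O(dwhR^{d+1})$. For each $e$, the classes at level $d$ partition the $2^k$ records into at most $R^d$ sets. By (8) and the Cauchy–Schwarz inequality, that level costs at most

$$
R\left(3\sqrt{R^d2^k}+2wR^d\right).
$$

The averaging step costs $O(mRwk)$. Substituting $h\le2m^{1/d}$ and $R\le2C_0L^{d+2}h/\eta$ gives the stated bound. ∎

## IV. THE DISTRIBUTION FUNCTION $F$

In this section $\chi$ is a scalar. A dictionary function of $\chi$ is included once for each row. The rows share functions only through (12).

### A. $F$ Is Close to Uniform

**(14) Theorem:** For every $K\ge1$ and $\delta>0$ there is a constant $C$ such that, whenever $|G(\chi)-\chi^2/2|\le K\varepsilon$ on $[0,1]$,

$$
N_m(F,\varepsilon)\le
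\begin{cases}
(\log(1/\varepsilon))^C\,m^{1/2+\delta}\,\varepsilon^{-1/4},&m\le\varepsilon^{-1/2},\\[2pt]
C\,m\,\varepsilon^{-\delta},&m>\varepsilon^{-1/2}.
\end{cases}
$$

The second bound follows from the first by using batches of $\lfloor\varepsilon^{-1/2}\rfloor$ rows. We therefore assume $m\le\varepsilon^{-1/2}$.

*Supporting lines.* Put $\rho=K\varepsilon$ and $D(\chi)=G(\chi)-\chi^2/2$. For $\mu\in[0,1]$, let

$$
\omega(\mu)=\min_{0\le\chi\le1}\left\{\tfrac12(\chi-\mu)^2+D(\chi)\right\}\in[-\rho,\rho].
$$

The supporting line $\ell_\mu$ of slope $\mu$ satisfies

$$
G(\chi)-\ell_\mu(\chi)=\tfrac12(\chi-\mu)^2+D(\chi)-\omega(\mu).
\tag{15}
$$

Every contact point $\chi_\mu$ is within $2\sqrt\rho$ of $\mu$.

Use the slopes in $[0,1]$ that are multiples of $\nu=1/\lceil10\sqrt{K/\varepsilon}\,\rceil$. Every $\chi$ is a contact point for the slope $F(\chi)$. Choosing $\mu$ within $\nu$ of $F(\chi)$ gives

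$$
G(\chi)-\ell_\mu(\chi)\le(F(\chi)-\mu)(\chi-\chi_\mu)\le\nu(\nu+4\sqrt\rho)\le\varepsilon/2.
$$

These lines thus meet the first hypothesis of (5).

*Parameters.* We shall apply (12) with $d=\lceil2/\delta\rceil$, $\eta=1/(4K)$ and $2^k=O(1/\nu)$. Fix an admissible $L=O_K(\log(1/\varepsilon))$ and the corresponding $\kappa$. Let $B$ be the least positive integer for which $P=B\nu$ satisfies

$$
P^2\ge128\rho\kappa L.
$$

Then $B$ is bounded by a power of $\log(1/\varepsilon)$.

Divide the slopes into at most $B$ progressions of step $P$, and fix one of them. Extend it to $2^k$ consecutive terms, with $k\ge2$, so that the intervals of length $P$ centred at these terms cover $[0,1]$. Call the terms *centres*. At centres outside $[0,1]$, put $\omega=-\rho$.

*Folding.* Let $o$ be the midpoint of the union of these intervals. Define

$$
\chi^{(1)}=\chi-o,\qquad
\chi^{(j+1)}=|\chi^{(j)}|-2^{k-j-1}P\quad(1\le j\le k),
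$$

and let $a(\chi)=(\mathbf1[\chi^{(j)}\ge0])_{j\le k}$. This map is a bijection from the centres to $\{0,1\}^k$. Every centre $\mu$ has $\mu^{(k+1)}=0$ and $|\mu^{(j)}|\ge P/2$ for $j\le k$.

Let $\mu(\chi)$ be the centre with the same address as $\chi$, and put $r=|\chi-\mu(\chi)|$. Then $r=|\chi^{(k+1)}|$, and $|\chi^{(j)}|\ge P/2-r$ for $j\le k$.

For any centre $\mu$, let $\delta_j=\mathbf1[a(\chi)_j\ne a(\mu)_j]$. The $j$-th fold reduces the squared distance between $\chi$ and $\mu$ by $4|\mu^{(j)}||\chi^{(j)}|\delta_j$. Hence (15) becomes

$$
G(\chi)-\ell_\mu(\chi)
=2\sum_{j=1}^k|\mu^{(j)}||\chi^{(j)}|\delta_j+E(\chi)+\omega(\mu(\chi))-\omega(\mu),
\tag{16}
$$

where $E(\chi)=r^2/2+D(\chi)-\omega(\mu(\chi))\ge0$.

*The certificate.* Put $\varphi=\mathbf1[r\le P/4]$. Where $\varphi=0$, we have $E\ge P^2/32-2\rho\ge P^2/64$. We may therefore include the following $O(k)$ nonnegative functions:

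- $E-P^2(1-\varphi)/64$;
- the literals of $a$ multiplied by $\varphi$, and by $1-\varphi$;
- the two $j$-th literals multiplied by $|\chi^{(j)}|-P\varphi/4$, for each $j$.

Write $\Delta=\sum_j\delta_j$. The first term of (16) is $\succeq P^2\varphi\Delta/4$, and $E\succeq P^2(1-\varphi)\Delta/(64k)$. Since $P^2/(64k)\ge2\rho\kappa$,

$$
G(\chi)-\ell_\mu(\chi)\succeq\omega(\mu(\chi))-\omega(\mu)+2\rho\kappa\Delta.
$$

Apply (12) to the table $(\omega+\rho)/(2\rho)$ and the addresses $a(\chi_i)$. In every row, the right side is then $\succeq-2\rho\eta=-\varepsilon/2$.

Do this for each progression and apply (5). Up to a power of $\log(1/\varepsilon)$, the size is at most

$$
m^{1+2/d}+m^{1/2+1/d}\varepsilon^{-1/4}\le2m^{1/2+\delta}\varepsilon^{-1/4}.\qquad∎
$$

### B. $F$ Is Arbitrary

**(17) Theorem:** There is an absolute constant $C$ such that, for every distribution $F$ on $[0,1]$ and every $m\ge1$,

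$$
N_m(F,\varepsilon)\le(\log(1/\varepsilon))^C\,
\frac{m\,\varepsilon^{-1/4}}{\min(m,1/\varepsilon)^{1/228}}.
$$

Each row will carry its own coarse outer polygon. Shared tables will then cut off its corners.

We may assume that $F$ is continuous and strictly increasing on $[0,1]$, with $F(0)=0$. Indeed, some such distribution has expected surplus within $\varepsilon/8$ of $G$. Take an $\varepsilon/2$-model for it, lower each $v_i$ by $\varepsilon/8$, and allow a nonnegative slack to be added to $v_i$. This gives an $\varepsilon$-model for $F$, with $m$ more inequalities.

Let $\ell_y$ now denote the tangent to $G$ at the point $y$, and put

$$
S(\chi,y)=G(\chi)-\ell_y(\chi)=\int_y^\chi(\chi-t)\,dF(t).
$$

The *area* of an interval is its length times its probability. The integral gives two estimates.

**(18) Proposition:** If $\chi$ and $y$ lie in one interval, then $S(\chi,y)$ is at most its area. If between them lie $s$ nonoverlapping intervals, each of length at least $l$ and probability at least $p$, then $S(\chi,y)\ge(s-1)lp$.

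For the second estimate, all these intervals except the one nearest $\chi$ are at distance at least $l$ from $\chi$. ∎

*Cells.* Put

$$
J=\lfloor\min(m,1/\varepsilon)^{1/57}\rfloor,\qquad\tau=J\varepsilon/2,\qquad m_0=J^{16}\le m.
$$

We construct a model for $m_0$ rows. Cut $[0,1]$ from left to right into cells of area $\tau$, the last possibly smaller. By the Cauchy–Schwarz inequality, their number $n$ is at most $\tau^{-1/2}+1$.

Let $k=\max(2,\lceil\log n\rceil)$. Take $\kappa$ from (12), with $m_0$ rows, $d=4$, $\eta=1/J$ and $L=O(\log(1/\varepsilon))$. Put

$$
H=\tau(1+\kappa k),
$$

and let $B$ be the least odd integer that is at least $8(1+\kappa k)+3$.

*Families.* The last cell forms a family by itself. Classify the other cells by the dyadic range $[l,2l)$ containing their length. Cells in such a class have probability at least $\tau/(2l)$. Number each class from left to right, and split it into families according to the residue modulo $B$. There are $O(B\log(1/\varepsilon))$ families.

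Fix a family, with cells $C_1,C_2,\dots$ in increasing order. Between two consecutive cells lie $B-1$ cells of the same class. Place a cut with half of them on each side. The cuts partition $[0,1]$ into intervals $V_j\supseteq C_j$. By (18),

$$
S(\chi,y)\ge(B-3)\tau/4\ge2H
\qquad(y\in C_j,\ \chi\in\overline{V_{j'}},\ j'\ne j).
\tag{19}
$$

Identify the indices $j$ with distinct $k$-bit strings. Let $j(\chi)$ be the index with $\chi\in V_{j(\chi)}$, and let $\hat\chi$ be the point of $C_{j(\chi)}$ nearest $\chi$. Write $C_j=[y_j^0,y_j^1]$. For $\sigma=0,1$, define

$$
z^\sigma(\chi)=S(\hat\chi,y^\sigma_{j(\chi)}),\qquad
E_j^\sigma(\chi)=S(\chi,y_j^\sigma)-z^\sigma(\chi)-\kappa\tau\Delta(j(\chi),j).
$$

**(20) Proposition:** A dictionary of $O(\sqrt n\log^2(1/\varepsilon))$ functions of $\chi$ gives $E_j^\sigma\succeq0$ for all $j$ in the family and both values of $\sigma$.

The proof is in Appendix II. We use it to complete the proof of (17).

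*Cutting the corners.* For $\lambda\in\{0,1/J,\dots,1\}$, define $y_j^\lambda\in C_j$ by

$$
F(y_j^\lambda)=(1-\lambda)F(y_j^0)+\lambda F(y_j^1).
$$

Consecutive points bound an interval of area at most $\tau/J=\varepsilon/2$. By (18), the tangents at these points, taken over all families, meet the first hypothesis of (5).

Since the slopes agree, there is a constant $\omega_\lambda(j)$ such that

$$
(1-\lambda)S(\chi,y_j^0)+\lambda S(\chi,y_j^1)=S(\chi,y_j^\lambda)+\omega_\lambda(j).
$$

Evaluating at $\chi=y_j^\lambda$ shows that $0\le\omega_\lambda(j)\le\tau$. Using this identity at $(\chi,j)$ and at $(\hat\chi,j(\chi))$ gives

$$
\begin{aligned}
S(\chi,y_j^\lambda)={}&(1-\lambda)E_j^0+\lambda E_j^1+S(\hat\chi,y^\lambda_{j(\chi)})\\
&+\bigl[\omega_\lambda(j(\chi))-\omega_\lambda(j)+\kappa\tau\Delta(j(\chi),j)\bigr].
\end{aligned}
\tag{21}
$$

The first two terms are covered by (20). The third is nonnegative and does not depend on $j$, so we include it once for each $\lambda$.

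For the bracket, apply (12) to the table $\omega_\lambda/\tau$, extended by zero to unused strings. In every row, the bracket is $\succeq-\tau\eta=-\varepsilon/2$. Thus (5) applies.

*Size.* Up to a power of $\log(1/\varepsilon)$, the model has size at most

$$
m_0(\sqrt n+J)+J\left(J^5m_0^{3/2}+J^3m_0^{3/4}\sqrt n\right)
=m_0\left(2\sqrt n+J+J^{14}\right).
$$

We have $\sqrt n=O((J\varepsilon)^{-1/4})$. Also $J^{14}\le(J\varepsilon)^{-1/4}$, because $J^{57}\le1/\varepsilon$. Taking $\lceil m/m_0\rceil\le2m/m_0$ copies of this model proves (17). ∎

### C. Summary

**(22) Proposition:** Fix $\delta>0$. For small $\varepsilon$, let $F$ be the distribution in (6), and write $N_m=N_m(F,\varepsilon)$. There is a constant $C$, depending only on $\delta$, such that

$$
N_m\le(\log(1/\varepsilon))^C\,m^{1/2+\delta}N_1\quad(m\le\varepsilon^{-1/2}),
\qquad
1\le\frac{N_m}m\le C\varepsilon^{-\delta}\quad(m>\varepsilon^{-1/2}).
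$$

Moreover, if $\varepsilon$ is small enough, some $m$ satisfies $N_{2m}\le(\sqrt2+\delta)N_m$.

The displayed bounds combine (6), (14) and $N_m\ge m$. For the last assertion, let $s=\lfloor\frac12\log(1/\varepsilon)\rfloor$. For any fixed $\delta'>0$, the first bound shows that the $s$ ratios $N_2/N_1,\dots,N_{2^s}/N_{2^{s-1}}$ have geometric mean at most $2^{1/2+\delta'+o(1)}$. One of them is at most this mean. ∎

Separability of (2) therefore does not make separate approximation economical. By (17) with $m=1$, the distributions in (6) are the hardest possible for one row, up to logarithmic factors. With many rows, their cost per row falls below every fixed positive power of $1/\varepsilon$. For arbitrary bounded demands of one type and $m\ge1/\varepsilon$, the worst-case exponent per row falls from $1/4$ to at most $1/4-1/228$.

These results count inequalities, and make no claim about running time. We have not shown that the exponent $1/2$ of $m$ in (14) is best possible, and we have not tried to optimize $1/228$. The construction needs $\eta>0$. It leaves open whether exact Cartesian products admit comparable savings.

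## APPENDIX I

We prove (6).

*The distributions.* Define $\psi$ on $[0,1]$ by $\psi(0)=\psi'(0)=0$, with $\psi''=-1/2$ on $(1/4,3/4)$ and $\psi''=1/2$ elsewhere. Then $\psi(1)=\psi'(1)=0$ and $0\le\psi\le\psi(1/2)=1/32$. Extend $\psi$ by zero.

Put $n=\lfloor(64\varepsilon)^{-1/2}\rfloor$ and $\gamma=1/(32n^2)$, so that $2\varepsilon\le\gamma\le8\varepsilon$. For a nonempty proper subset $Z\subset\{0,\dots,n-1\}$, let

$$
G_Z(\chi)=\frac{\chi^2}2+\frac1{n^2}\sum_{j\notin Z}\psi(n\chi-j).
$$

The distribution function $G_Z'$ has the density and closeness properties stated in (6). At $y_j=(j+\frac12)/n$, the slope of $G_Z$ is $y_j$. Its value there is $y_j^2/2$ if $j\in Z$, and $y_j^2/2+\gamma$ otherwise.

*A factorization.* Suppose there is a one-row model of size $r-1$, where $r\le n$. For $j\in Z$, choose a solution with $\chi=y_j$ and $v=y_j^2/2$. Let $u(j)\in\mathbb R_+^r$ list the constant 1 and the slacks of this solution.

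For $l\notin Z$, the model implies

$$
v-y_l\chi+y_l^2/2-\gamma+\varepsilon\ge0.
$$

Define, for all indices $j,l$,

$$
M(j,l)=\tfrac12(y_j-y_l)^2-\gamma+\varepsilon.
$$

Farkas' lemma gives $\pi(l)\in\mathbb R_+^r$ such that $\pi(l)\cdot u(j)=M(j,l)$ for $j\in Z$ and $l\notin Z$.

The matrix $M$ has rank at most 3, entries at most 1, and diagonal entries at most $-\gamma/2$. Rescale each coordinate so that its maximum over the $u(j)$ is 1. If a coordinate vanishes on all the $u(j)$, set it to zero in every $\pi(l)$ as well. All the $u(j)$ and $\pi(l)$ now lie in $[0,1]^r$.

*A short description of $Z$.* The vectors $(\pi(l),M(\cdot,l))$, for $l\notin Z$, span a space of dimension at most $r+3$. Choose among them a basis of maximum volume, indexed by $\mathcal B$. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$.

For $l\in\mathcal B$, round the entries of $\pi(l)$ down to multiples of $\zeta=\gamma/(20n^2)$, obtaining $\tilde\pi(l)$. We claim that $j\in Z$ if and only if some $u\in[0,1]^r$ satisfies

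$$
|\tilde\pi(l)\cdot u-M(j,l)|\le r\zeta\qquad(l\in\mathcal B).
$$

If $j\in Z$, take $u=u(j)$. Conversely, such a $u$ satisfies $|\pi(l)\cdot u-M(j,l)|\le2r\zeta$ for $l\in\mathcal B$. If $j\notin Z$, expanding the vector indexed by $j$ in the basis gives

$$
|\pi(j)\cdot u-M(j,j)|\le2r(r+3)\zeta<\gamma/2.
$$

This contradicts $\pi(j)\cdot u\ge0$ and proves the claim.

Thus $\mathcal B$ and the rounded vectors determine $Z$. There are at most $2^{O(r^2\log n)}$ such descriptions, and there are $2^n-2$ sets $Z$. Some $Z$ therefore requires $r=\Omega(\sqrt{n/\log n})$, which proves (6). ∎

## APPENDIX II

We prove (20). Fix $\sigma$ and omit it from the notation. Put

$$
W_j=z+\kappa\tau\Delta(j(\chi),j),\qquad\text{so that}\qquad E_j=S(\cdot,y_j)-W_j.
$$

By (18), $0\le z\le\tau$. Both $W_j$ and $H-W_j$ are nonnegative combinations of $z$, $\tau-z$ and the literals of $j(\chi)$.

Each $E_j$ is pointwise nonnegative. On $V_j$, this holds because $\hat\chi$ lies between $\chi$ and $y_j$. Elsewhere it follows from (19).

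*Blocks.* Join consecutive intervals $V_j$ into *blocks* of $\lceil\sqrt n\,\rceil$ intervals, the last possibly shorter. Every block contains a cell of area $\tau$ or is all of $[0,1]$. Its length and its probability therefore lie in $[\tau,1]$.

Classify the blocks by the dyadic ranges $[l,2l)$ and $[p,2p)$ of these two quantities. Number each class from left to right, and split it into *colours* according to the residue modulo 10. There are $O(\log^2(1/\varepsilon))$ colours.

Let $I\ne I'$ be blocks of the same colour. At least nine blocks of their class lie between them. For $y\in I$ and $\chi,y'\in I'$, (18) gives

$$
S(\chi,y)\ge8lp\ge2S(\chi,y').
\tag{23}
$$

*The dictionary.* For each colour and each $s\le\lceil\sqrt n\,\rceil$, include one function $u$. On a block of that colour whose $s$-th interval is $V_{j'}$, set $u=E_{j'}$. Set $u=0$ everywhere else.

For each block, with endpoints $e_0<e_1$, also include the products of its indicator with

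$$
\chi-e_0,\qquad e_1-\chi,\qquad S(\chi,e_0),\qquad S(\chi,e_1),\qquad z,\qquad\tau-z,
$$

and with the literals of $j(\chi)$. The total number of functions is $O(\sqrt n\log^2(1/\varepsilon))$. The first two products generate every nonnegative affine function on the block.

Let $V_j$ be the $s$-th interval of a block $I$, and let $u$ correspond to $s$ and the colour of $I$. Then $E_j-u$ vanishes on $I$. Consider any other block $I'$.

*Case 1. $I'$ has the colour of $I$ and has an $s$-th interval $V_{j'}$.* On $I'$,

$$
E_j-u=\bigl[S(\cdot,y_j)-S(\cdot,y_{j'})-H\bigr]+(H-W_j)+W_{j'}.
$$

The bracket is affine. It is nonnegative by (19) and (23).

*Case 2. Otherwise.* Here $u=0$ on $I'$. Let $e$ be the endpoint of $I'$ nearest $I$. On $I'$,

$$
E_j-u=S(\cdot,e)+\bigl[\ell_e-\ell_{y_j}-H\bigr]+(H-W_j).
$$

The bracket is affine. It is nonnegative at $e$ by (19), and it increases as $\chi$ moves away from $I$.

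In both cases, the restriction of $E_j-u$ to $I'$ is a nonnegative combination of the functions attached to $I'$. Summing over the blocks gives $E_j\succeq u\succeq0$. ∎
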